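# On the Spaces with Weak\* Convergence of Subdifferentials of Convex Functions

Claude

*Autonomous unpublished manuscript*

Zagrodny proved that if convex functions on a weakly compactly generated (WCG) Banach space are uniformly bounded above on a ball and Mosco converge, then each subgradient of the limit is a weak\* limit of their subgradients. We consider spaces generated by a weakly precompact set together with a weakly Lindelöf determined subspace, which include all spaces not containing $\ell_1$. In such a space his theorem holds if and only if Efremov's property holds for increasing unions of weak\* compact convex sets. We also show that a Banach space is WCG if and only if the approximating subgradients can be chosen by a single rule that works for all Mosco convergent nets uniformly bounded above on a ball. The rule can then be taken to give homeomorphisms between the graphs of the subdifferentials, for a suitable weaker norm on the dual.

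*Keywords:* Subdifferentials, Mosco convergence, Attouch's theorem, Efremov's property, WCG spaces

*Mathematics Subject Classification:* 49J52, 46B26, 46B50

## 1. Introduction

By Attouch's theorem [1], Mosco convergence of convex functions on a reflexive space amounts, after a normalization, to norm convergence of the graphs of their subdifferentials. Without reflexivity norm convergence is lost [2], and it is natural to ask for weak\* convergence instead.

Let $f,f_n$ be proper lower semicontinuous convex functions on a real Banach space $E$. Recall that $f_n$ *Mosco converges* to $f$ if

**S1** $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$ weakly;

**S2** every $x$ is the norm limit of a sequence $(x_n)$ with $f_n(x_n)\to f(x)$.

Requiring S1 only for norm convergent sequences gives *epi-convergence*. We shall consider the hypothesis

**(B)** there are $a\in E$, $r>0$ and $c\in\mathbb R$ such that $f_n\le c$ on the ball $B(a,r)$ for all $n$,

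and the conclusion

**(Z)** for every $(x,x^*)\in\operatorname{Graph}\partial f$ there are $(x_n,x_n^*)\in\operatorname{Graph}\partial f_n$ with $x_n\to x$, $f_n(x_n)\to f(x)$ and $x_n^*\to x^*$ weak\*.

We say that *Zagrodny's theorem holds in $E$* if Mosco convergence and (B) imply (Z). It was shown in [22] that it holds in WCG spaces and fails in $\ell_\infty$.

Fitzpatrick and Lewis [11] studied the related problem for support functions, also in WCG spaces. The strongest result known to us is due to Correa, Pérez-Aros and Santander [7, Theorem 5.7]: in a WCG space epi-convergence suffices, under an equicoercivity condition on the conjugates. Zagrodny gave further conditions for convergence of subgradients in [23, 24], whose full texts we have not been able to consult, and treated Moreau envelopes for uniformly Gâteaux smooth norms in [25].

The following obstruction is taken from [7, Example 5.3].

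**Example 1.1.** Let $L_1\subset L_2\subset\dots$ be nonempty weak\* compact convex subsets of a ball of $E^*$. Their support functions $f_n$ increase, and hence Mosco converge, to the support function $f$ of $\bigcup L_n$. Condition (B) holds. The set $\partial f(0)$ is the weak\* closure of $\bigcup L_n$, while every subgradient of $f_n$ lies in $L_n$. So (Z) forces each point of this closure to be the weak\* limit of a sequence in $\bigcup L_n$.

Call a subset of $E^*$ *$K_\sigma$-convex* if it is the union of an increasing sequence of weak\* compact convex sets. By the example, Zagrodny's theorem requires the following property of $E$.

**$(\mathcal E_\sigma)$** Each point in the weak\* closure of a bounded $K_\sigma$-convex set $C\subset E^*$ is the weak\* limit of a sequence in $C$.

The same requirement for all bounded convex sets is Efremov's property $(\mathcal E)$, see [3]. It holds whenever the dual ball is weak\* angelic.

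Theorem 3.1 shows that $(\mathcal E_\sigma)$ is also sufficient if $E$ is generated by a weakly precompact set together with a weakly Lindelöf determined (WLD) subspace. It contains the theorem of [22] and, under (B), its extension to epi-convergence in [7]. It also applies to spaces that are not WLD, such as the dual of the James tree space. We do not know whether $(\mathcal E_\sigma)$ is sufficient in every Banach space.

Theorem 3.2 strengthens the conclusion in the original setting. In a WCG space, all pairs $(x,x^*)$ are approximated at once by homeomorphisms of $\operatorname{Graph}\partial f$ onto $\operatorname{Graph}\partial f_n$, with $E^*$ carrying a weaker norm. The pair $(x_n,x_n^*)$ depends only on $(x,x^*)$ and on the single function $f_n$. A rule of this kind that works for nets exists only in WCG spaces.

## 2. Preliminaries

All functions $f,g,f_n,g_i$ below are proper, lower semicontinuous and convex, and $g^*$ denotes the Fenchel conjugate. For a bounded set $S\subset E$ put $p_S(v^*)=\sup_{s\in S}|\langle v^*,s\rangle|$.

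A bounded set is *weakly precompact* if every sequence in it has a weakly Cauchy subsequence. Its closed absolutely convex hull is then weakly precompact too (see [18]). By Rosenthal's theorem [19], the unit ball $B_E$ is weakly precompact exactly when $E$ does not contain $\ell_1$.

A set $\Gamma\subset E$ *countably supports* $E^*$ if $\operatorname{supp}v^*=\{\gamma\in\Gamma:\langle v^*,\gamma\rangle\ne0\}$ is countable for every $v^*\in E^*$. Every WLD space has a linearly dense subset of this kind and a weak\* angelic dual ball, and every WCG space is WLD [13].

Let $A\subset E$ be bounded, closed and absolutely convex. Denote by $\mathcal W_A$ the family of weakly compact sets contained in $kA+K$ for some $k\in\mathbb N$ and some norm compact set $K$. This family is stable under translations, multiples and finite unions. By the theorems of Krein and Mazur, it is also stable under closed absolutely convex hulls. For a net $(g_i)$ we write $g_i\xrightarrow{A}g$ if

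**M1** $\liminf_i\inf_Wg_i\ge\inf_Wg$ for every $W\in\mathcal W_A$;

**M2** for every $x\in\operatorname{dom}g$ and $\delta>0$, we have $\inf_{B(x,\delta)}g_i<g(x)+\delta$ for all large $i$.

For $A=B_E$ this is convergence in the Mosco topology [5], which we call Mosco convergence of the net. For sequences it is equivalent to S1 and S2, by the Eberlein–Šmulian theorem. For sequences and $A=\{0\}$ it is epi-convergence. Thus, for sequences, $\xrightarrow{A}$ always lies between Mosco convergence and epi-convergence.

We use the minimax theorem in the following form [20]. If $X$ is compact convex, $Y$ is convex, and $\varphi:X\times Y\to\mathbb R$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\inf_Y\max_X\varphi=\max_X\inf_Y\varphi$. We also need the Brøndsted–Rockafellar theorem [20, Corollary 29.2].

**Theorem 2.1.** *If $\alpha>0$ and $g(u)\le\inf g+\alpha^2<\infty$, then there is $(x,z^*)\in\operatorname{Graph}\partial g$ with $\|x-u\|\le\alpha$, $\|z^*\|\le\alpha$ and $g(x)\le g(u)$.*

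The first lemma transfers the hypotheses to the conjugates. Part (c) is a dual form of the separation argument in [22].

**Lemma 2.2.** *Let $g_i\xrightarrow{A}g$, and let the net $(g_i)$ satisfy (B).*

*(a) For all $v^*$ and $i$ we have $g_i^*(v^*)\ge\langle v^*,a\rangle+r\|v^*\|-c$, and the same holds for $g^*$.*

*(b) If $(v_i^*)$ is eventually bounded and $v_i^*\to v^*$ weak\*, then $g^*(v^*)\le\liminf g_i^*(v_i^*)$.*

*(c) Let $y^*\in\operatorname{dom}g^*$, $W\in\mathcal W_A$ and $\varepsilon>0$. For all large $i$ there is $v_i^*$ with $p_W(v_i^*-y^*)\le\varepsilon$ and $g_i^*(v_i^*)\le g^*(y^*)+\varepsilon$.*

**Proof.** By M1 for singletons, $g\le c$ on $B(a,r)$. Now (a) follows from the definition of the conjugate.

For $x\in\operatorname{dom}g$ and $\delta>0$, M2 gives, for large $i$,
$$g_i^*(v_i^*)\ge\langle v_i^*,x\rangle-\delta\|v_i^*\|-g(x)-\delta .$$
This yields (b).

For (c), we may assume that $W$ is absolutely convex and contains $a$. Choose $k\ge2$ with
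$$(k-1)\varepsilon\ge g^*(y^*)+\varepsilon+c-\langle y^*,a\rangle .$$
The minimax theorem on $kW\times\operatorname{dom}g_i^*$ gives
$$\inf_{v^*}\big[g_i^*(v^*)+k\,p_W(v^*-y^*)\big]=\max_{w\in kW}\big[\langle y^*,w\rangle-g_i(w)\big].\tag{1}$$
Cover $kW$ by finitely many sets of the form $\{w\in kW:t\le\langle y^*,w\rangle\le t+\varepsilon/3\}$. On such a set $g\ge t-g^*(y^*)$, so by M1 we eventually have $g_i\ge t-g^*(y^*)-\varepsilon/3$ there. Hence the value in (1) is eventually less than $g^*(y^*)+\varepsilon$, and we can choose $v_i^*$ with
$$g_i^*(v_i^*)+k\,p_W(v_i^*-y^*)\le g^*(y^*)+\varepsilon .$$
By (a), $g_i^*(v_i^*)\ge\langle y^*,a\rangle-p_W(v_i^*-y^*)-c$. The choice of $k$ now gives $p_W(v_i^*-y^*)\le\varepsilon$. ∎

The next lemma is a convex version of the translation argument that Nyikos [16] used for Fréchet–Urysohn groups.

**Lemma 2.3.** *Let $E$ have $(\mathcal E_\sigma)$. Let $C_1\supset C_2\supset\dots$ be bounded $K_\sigma$-convex sets, each having $x^*$ in its weak\* closure. Then there are $c_j^*\in C_j$ with $c_j^*\to x^*$ weak\*.*

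**Proof.** We may assume that $E\neq\{0\}$, $x^*=0$ and $C_1\subset MB_{E^*}$. Fix $h\in E$ and $e^*\in E^*$ with $\langle e^*,h\rangle=1$. The set
$$C_m'=\{v^*\in C_m:|\langle v^*,h\rangle|\le1/(2m)\}$$
is $K_\sigma$-convex and has $0$ in its weak\* closure. Therefore $C=\operatorname{conv}\bigcup_m(C_m'+e^*/m)$ is bounded and $K_\sigma$-convex, and its weak\* closure contains every $e^*/m$, hence $0$.

By $(\mathcal E_\sigma)$ there is a weak\* null sequence of finite convex combinations
$$d_k^*=\sum_m\lambda_{k,m}(v_{k,m}^*+e^*/m),\qquad v_{k,m}^*\in C_m'.$$
Put $\theta_k=\sum_m\lambda_{k,m}/m$. Since $\langle d_k^*,h\rangle\ge\theta_k/2$, we have $\theta_k\to0$. Choose $k_1<k_2<\dots$ with $\theta_{k_j}\le1/(2j^2)$. Then $\sigma_j=\sum_{m<j}\lambda_{k_j,m}\le1/(2j)$. The point
$$c_j^*=(1-\sigma_j)^{-1}\sum_{m\ge j}\lambda_{k_j,m}v_{k_j,m}^*$$
belongs to $C_j$, and $\|c_j^*-d_{k_j}^*\|\le2M\sigma_j+\theta_{k_j}\|e^*\|\to0$. ∎

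The following lemma is a local form of the strong regularity of duals of spaces not containing $\ell_1$ [12]. We include a proof. Write $\operatorname{osc}(h,V)=\sup_V\langle\cdot,h\rangle-\inf_V\langle\cdot,h\rangle$.

**Lemma 2.4.** *Let $A\subset E$ be weakly precompact, $K\subset E^*$ weak\* compact, $U$ a nonempty relatively weak\* open subset of $K$, and $\varepsilon>0$. Then there are nonempty relatively open sets $V_1,\dots,V_k\subset U$ with*
$$\frac1k\sum_{j=1}^k\operatorname{osc}(h,V_j)\le\varepsilon\quad\text{for all }h\in A.$$

**Proof.** Suppose not. We construct nonempty relatively open sets $V_s$, $s\in\{-1,1\}^n$, starting from $V_\emptyset=U$. Given the sets of level $n$, choose $h_n\in A$ with $2^{-n}\sum_s\operatorname{osc}(h_n,V_s)>\varepsilon$. Let $V_{(s,1)}$ and $V_{(s,-1)}$ be the subsets of $V_s$ on which $h_n$ differs by less than $\varepsilon/4$ from its supremum and its infimum over $V_s$, respectively.

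The set
$$H=\{(v^*,\omega)\in K\times\{-1,1\}^{\mathbb N}:v^*\in\overline{V_{\omega|n}}\text{ for all }n\}$$
is compact and projects onto $\{-1,1\}^{\mathbb N}$. So it carries a Radon probability $\mu$ whose second marginal is the Haar measure. By construction,
$$\int_H\langle v^*,h_n\rangle\,\omega_{n+1}\,d\mu\ge2^{-n-1}\sum_s\big(\operatorname{osc}(h_n,V_s)-\varepsilon/2\big)>\varepsilon/4 .$$
A weakly Cauchy subsequence of $(h_n)$ converges boundedly and pointwise on $H$, hence in $L_2(\mu)$. The functions $\omega_{n+1}$ are orthonormal, so the integrals tend to $0$ along this subsequence. This is a contradiction. ∎

We come to the main step. It shows that approximation on weakly compact sets yields, at a dense set of points, approximation on a weakly precompact set. Passing to differences of a weakly Cauchy sequence is a familiar device in the study of spaces not containing $\ell_1$, compare [10].

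**Proposition 2.5.** *Let $A\subset E$ be closed, absolutely convex and weakly precompact. Let $K,K_n$ be weak\* compact convex subsets of a ball of $E^*$ such that*

*(U) if $n_1<n_2<\dots$ and $v_j^*\in K_{n_j}$, then all weak\* cluster points of $(v_j^*)$ lie in $K$;*

*(L) $\inf_{v^*\in K_n}p_W(v^*-y^*)\to0$ for all $y^*\in K$ and $W\in\mathcal W_A$.*

*Then, for every $\varepsilon>0$, the points $y^*\in K$ satisfying*
$$\limsup_n\ \inf_{v^*\in K_n}p_A(v^*-y^*)\le\varepsilon\tag{2}$$
*are weak\* dense in $K$.*

**Proof.** Let $U\subset K$ be nonempty, convex and relatively weak\* open. Take $V_1,\dots,V_k$ from Lemma 2.4, pick $y_j^*\in V_j$, and put $y^*=\frac1k\sum_jy_j^*\in U$. We prove (2) for this point.

Choose a finite set $G\subset E$ such that $\{v^*\in K:p_G(v^*-y_j^*)\le1\}\subset V_j$ for each $j$. Put
$$S_{n,j}=\{v^*\in K_n:p_G(v^*-y_j^*)\le1\},\qquad S_n=\frac1k\sum_jS_{n,j}\subset K_n .$$
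These sets are weak\* compact and convex, and by (L) they are nonempty for large $n$. By (U), the cluster points of points chosen from $S_n$ along any subsequence lie in $\frac1k\sum_jV_j$. Consequently,
$$\limsup_n\ \max_{v^*\in S_n}\langle v^*-y^*,h\rangle\le\varepsilon\quad\text{for each }h\in A.\tag{3}$$

Suppose that (2) fails. Then there are $\eta>0$ and an infinite set $N\subset\mathbb N$ such that $S_n\neq\emptyset$ and $\min_{S_n}p_A(\cdot-y^*)>\varepsilon+2\eta$ for $n\in N$. The minimax theorem provides $h_n\in A$ with
$$\langle v^*-y^*,h_n\rangle>\varepsilon+2\eta\quad\text{for all }v^*\in S_n,\ n\in N.$$
Shrinking $N$, we may assume that $(h_n)_{n\in N}$ is weakly Cauchy. By (3) we can choose $n_1<n_2<\dots$ in $N$ such that $\langle\cdot-y^*,h_{n_i}\rangle\le\varepsilon+\eta$ on $S_{n_{i+1}}$. The vectors $w_i=h_{n_{i+1}}-h_{n_i}\in2A$ tend weakly to $0$, and
$$\langle v^*-y^*,w_i\rangle\ge\eta\quad\text{for all }v^*\in S_{n_{i+1}}.\tag{4}$$

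The set $W=G\cup\{0\}\cup\{w_i:i\ge1\}$ belongs to $\mathcal W_A$. By (L) there are $v_{n,j}^*\in K_n$ with $p_W(v_{n,j}^*-y_j^*)\to0$. Since $G\subset W$, the mean $v_n^*=\frac1k\sum_jv_{n,j}^*$ lies in $S_n$ for large $n$. But $p_W(v_n^*-y^*)\to0$, which contradicts (4). ∎

## 3. Results

We first answer the question of existence. The hypothesis below holds with $\Gamma=\emptyset$ and $A=B_E$ if $E$ does not contain $\ell_1$, and with $A=\{0\}$ if $E$ is WLD. More generally, it holds if $E$ is generated by a weakly precompact set and a WLD subspace.

**Theorem 3.1.** *Let the Banach space $E$ be the closed linear span of $A\cup\Gamma$, where $A$ is closed, absolutely convex and weakly precompact, and $\Gamma$ countably supports $E^*$. The following are equivalent:*

*(i) $E$ has property $(\mathcal E_\sigma)$;*

*(ii) every sequence $f_n\xrightarrow{A}f$ satisfying (B) satisfies (Z);*

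*(iii) Zagrodny's theorem holds in $E$.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Example 1.1. Assume (i), let $f_n\xrightarrow{A}f$ satisfy (B), and fix $x^*\in\partial f(x)$. After a translation we may assume that $a=0$.

*Step 1: sublevel sets.* Put $t=f^*(x^*)$ and, for $m\ge1$,
$$K^m=\{f^*\le t+1/m\},\qquad K_n^m=\{f_n^*\le t+1/m\}.$$
By Lemma 2.2(a), these weak\* compact convex sets lie in $MB_{E^*}$, where $M=(t+1+c)/r$. For fixed $m$ they satisfy (U), by Lemma 2.2(b).

They also satisfy (L). Indeed, if $f^*(y^*)<t+1/m$, then (L) holds at $y^*$ by Lemma 2.2(c). Such points are norm dense in $K^m$, because $f^*$ is convex and $f^*(x^*)=t$.

*Step 2: a countable set of coordinates.* For a finite set $F\subset\Gamma$ let
$$A_F=A+\Big\{\sum_{\gamma\in F}\lambda_\gamma\gamma:\ \sum_{\gamma\in F}|\lambda_\gamma|\le1\Big\}.$$
This set is closed, absolutely convex and weakly precompact. It contains $A\cup F$, and $\mathcal W_{A_F}=\mathcal W_A$.

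For $\Delta\subset\Gamma$, let $C(\Delta,F,m)$ be the set of all $y^*\in MB_{E^*}$ such that, for all large $n$, there is $v^*$ with
$$v^*\in K_n^m,\qquad\operatorname{supp}v^*\subset\Delta,\qquad p_{A_F}(v^*-y^*)\le1/m.\tag{5}$$
For fixed $n$, the points $y^*$ for which (5) has a solution form the sum of a weak\* compact convex set and a weak\* closed convex set. This sum is weak\* closed and convex, so $C(\Delta,F,m)$ is $K_\sigma$-convex. It increases with $\Delta$ and decreases as $F$ and $m$ increase.

By Proposition 2.5, applied to $A_F$ with $\varepsilon=1/(2m)$, the point $x^*$ lies in the weak\* closure of $C(\Gamma,F,m)$. By $(\mathcal E_\sigma)$ it is the limit of a sequence in this set. For each term of the sequence and each large $n$, fix a solution of (5). The union $\Delta(F,m)$ of the supports of these solutions is countable, and $x^*$ lies in the weak\* closure of $C(\Delta(F,m),F,m)$.

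Starting from $\operatorname{supp}x^*$ and iterating countably many times, we obtain a countable set $\Delta\supset\operatorname{supp}x^*$ that contains $\Delta(F,m)$ for every finite $F\subset\Delta$ and every $m$. Let $F_1\subset F_2\subset\dots$ be finite sets with union $\Delta$. The sets $C_m=C(\Delta,F_m,m)$ decrease, and $x^*$ lies in the weak\* closure of each of them.

*Step 3: approximation in the dual.* Lemma 2.3 gives $c_m^*\in C_m$ with $c_m^*\to x^*$ weak\*. By the definition of $C_m$, there are $N_1<N_2<\dots$ and functionals $y_n^*$ such that, for $N_m\le n<N_{m+1}$,
$$y_n^*\in K_n^m,\qquad\operatorname{supp}y_n^*\subset\Delta,\qquad p_{A_{F_m}}(y_n^*-c_m^*)\le1/m .$$
Thus $\langle y_n^*,h\rangle\to\langle x^*,h\rangle$ for $h\in A\cup\Delta$. On $\Gamma\setminus\Delta$ both $y_n^*$ and $x^*$ vanish. Since $(y_n^*)$ is bounded and $A\cup\Gamma$ is linearly dense,
$$y_n^*\to x^*\ \text{weak*},\qquad\limsup f_n^*(y_n^*)\le f^*(x^*).$$

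*Step 4: exact subgradients.* Since $f_n$ epi-converges to $f$, there are $u_n\to x$ with $f_n(u_n)\to f(x)$. The numbers
$$\delta_n=f_n(u_n)+f_n^*(y_n^*)-\langle y_n^*,u_n\rangle$$
are nonnegative, and $\limsup\delta_n\le f(x)+f^*(x^*)-\langle x^*,x\rangle=0$.

For large $n$, apply Theorem 2.1 to $f_n-y_n^*$ at $u_n$, with $\alpha_n=(\delta_n+1/n)^{1/2}$. We obtain $(x_n,x_n^*)\in\operatorname{Graph}\partial f_n$ with
$$\|x_n-u_n\|\le\alpha_n,\qquad\|x_n^*-y_n^*\|\le\alpha_n,\qquad f_n(x_n)\le f_n(u_n)+M\alpha_n .$$
Hence $x_n\to x$, $x_n^*\to x^*$ weak\*, and $\limsup f_n(x_n)\le f(x)$. Epi-convergence gives $\liminf f_n(x_n)\ge f(x)$. The finitely many remaining pairs may be chosen arbitrarily in the graphs, which are nonempty. ∎

The next theorem identifies the role of weak compact generation. Its positive part adapts Minty's parametrization [15] by means of the factorization theorem of [8]. Let $\mathcal C(E)$ be the set of lower semicontinuous convex functions $E\to\mathbb R\cup\{+\infty\}$ that are bounded above on some ball.

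**Theorem 3.2.** *For a Banach space $E$ the following are equivalent:*

*(i) $E$ is WCG;*

*(ii) there are maps $P_g:E\times E^*\to\operatorname{Graph}\partial g$, $g\in\mathcal C(E)$, with the following property. If a net $(g_i)$ satisfies (B) and Mosco converges to $g$, and $x^*\in\partial g(x)$, then $P_{g_i}(x,x^*)\to(x,x^*)$ in the norm $\times$ weak\* topology.*

*Suppose that $E$ is WCG. Then there is a continuous norm $|\cdot|$ on $E^*$ such that, when $E\times E^*$ is normed by $\|x\|+|x^*|$, the maps can be chosen with two further properties.*

*(iii) $P_g$ is the identity on $\operatorname{Graph}\partial g$. For all $f,g\in\mathcal C(E)$, it maps $\operatorname{Graph}\partial f$ homeomorphically onto $\operatorname{Graph}\partial g$, with inverse $P_f$.*

*(iv) Let $g_i\to g$ as in (ii), and let $(x_i,x_i^*)\to(x,x^*)$ in $E\times E^*$. Put $(y_i,y_i^*)=P_{g_i}(x_i,x_i^*)$ and $(y,y^*)=P_g(x,x^*)$. Then*
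$$\|y_i-y\|+|y_i^*-y^*|\to0,\qquad y_i^*\to y^*\ \text{weak*},\qquad g_i(y_i)\to g(y).$$

In particular, under the hypotheses of [22], the homeomorphisms $P_{f_n}:\operatorname{Graph}\partial f\to\operatorname{Graph}\partial f_n$ provide (Z) for all pairs at once. By (iv), they converge to the identity uniformly on compact sets.

**Proof.** Let $E$ be WCG. By [8], there are a reflexive space $R$ and a bounded operator $T:R\to E$ with dense range. Renorm $R$ so that $R$ and $R^*$ are both locally uniformly rotund [9, Chapter VII]. Then $\frac12\|\cdot\|^2$ on $R^*$ has a norm continuous Fréchet derivative $J:R^*\to R$. Put
$$|v^*|=\|T^*v^*\|,\qquad Dv^*=TJT^*v^*,\qquad\Theta(x,x^*)=x+Dx^*.$$
Since $T^*$ is injective, $|\cdot|$ is a strictly convex, weak\* lower semicontinuous norm. The derivative of $\frac12|\cdot|^2$ at $v^*$ is $Dv^*\in E$, and $\Theta:E\times E^*\to E$ is continuous.

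*Step 1: $\Theta$ maps $\operatorname{Graph}\partial g$ bijectively onto $E$.* Let $g\le c$ on $B(a,r)$ and $z\in E$. Consider
$$\Psi_{g,z}(v^*)=g^*(v^*)-\langle v^*,z\rangle+\tfrac12|v^*|^2 .$$
Choose $w\in R$ with $\|z-a-Tw\|<r/2$. The inequality of Lemma 2.2(a) gives
$$\Psi_{g,z}(v^*)\ge\tfrac r2\|v^*\|-c-\|w\|\,|v^*|+\tfrac12|v^*|^2\ge\tfrac r2\|v^*\|-c-\tfrac12\|w\|^2.\tag{6}$$
The function $\Psi_{g,z}$ is proper, weak\* lower semicontinuous and strictly convex on its domain. By (6) it has exactly one minimizer.

Differentiating along segments, we see that $y^*$ is the minimizer if and only if
$$g^*(v^*)\ge g^*(y^*)+\langle v^*-y^*,z-Dy^*\rangle\quad\text{for all }v^*\in E^*.$$
This says that $y^*\in\partial g(z-Dy^*)$. Hence there is exactly one pair $S_g(z)\in\operatorname{Graph}\partial g$ with $\Theta(S_g(z))=z$. Define $P_g=S_g\circ\Theta$.

*Step 2: continuity.* In the situation of (iv), put $z_i=\Theta(x_i,x_i^*)$ and $z=\Theta(x,x^*)$, so that $z_i\to z$. Write $\Psi_i=\Psi_{g_i,z_i}$ and $\Psi=\Psi_{g,z}$. Their minimizers are $y_i^*$ and $y^*$.

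Given $\varepsilon>0$, take $v_i^*$ from Lemma 2.2(c) with $W=T(B_R)\cup\{a,z\}$. By Lemma 2.2(a) this net is eventually bounded. Moreover,
$$\Psi_i(y_i^*)\le\Psi_i(v_i^*)\le g^*(y^*)-\langle y^*,z\rangle+2\varepsilon+\|v_i^*\|\,\|z_i-z\|+\tfrac12(|y^*|+\varepsilon)^2 .$$
It follows that
$$\limsup\Psi_i(y_i^*)\le\Psi(y^*).\tag{7}$$
For large $i$, estimate (6) holds for $\Psi_i$ with the same $w$. So $(y_i^*)$ is eventually bounded. By Lemma 2.2(b) and (7), each of its weak\* cluster points minimizes $\Psi$. Therefore $y_i^*\to y^*$ weak\*.

We now have $\langle y_i^*,z_i\rangle\to\langle y^*,z\rangle$, $\liminf g_i^*(y_i^*)\ge g^*(y^*)$ and $\liminf|y_i^*|\ge|y^*|$. Together with (7), these give
$$g_i^*(y_i^*)\to g^*(y^*),\qquad|y_i^*|\to|y^*|.$$
Thus $T^*y_i^*\to T^*y^*$ weakly and the norms converge. Local uniform rotundity yields $|y_i^*-y^*|\to0$. Consequently $y_i=z_i-Dy_i^*\to y$, and
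$$g_i(y_i)=\langle y_i^*,y_i\rangle-g_i^*(y_i^*)\to g(y).$$
This proves (iv).

For a constant net, (iv) shows that $P_g$ is continuous. By construction, $P_g$ fixes $\operatorname{Graph}\partial g$ and $P_f\circ P_g=P_f$. This gives (iii), and (ii) follows from (iii) and (iv).

*Step 3: (ii) implies (i).* We may assume that $E\ne\{0\}$. Fix a unit vector $u^*\in E^*$. For $k\in\mathbb N$ and a unit vector $v^*\in E^*$, let $g_{k,v^*}=\max(u^*/k,v^*)$. All its subgradients lie in the segment $[u^*/k,v^*]$. Hence the second component of $P_{g_{k,v^*}}(0,0)$ can be written as
$$\lambda_k(v^*)\,u^*/k+(1-\lambda_k(v^*))\,v^*,\qquad0\le\lambda_k(v^*)\le1 .$$
These functions are bounded by $1$ on $B_E$. Note also that uniform convergence on weakly compact sets implies M1 and M2.

For fixed $v^*$, the functions $g_{k,v^*}$ Mosco converge to $\max(0,v^*)$, which has $0$ as a subgradient at $0$. So (ii) gives
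$$\lambda_k(v^*)\to1\quad\text{as }k\to\infty.\tag{8}$$

Next fix $k$. We claim that there is a weakly compact set $W_k$ such that $\lambda_k(v^*)<1/2$ for every unit vector $v^*$ with $p_{W_k}(v^*)\le1$. Otherwise, for each weakly compact $W$ choose a unit vector $v_W^*$ with $p_W(v_W^*)\le1$ and $\lambda_k(v_W^*)\ge1/2$. Ordered by inclusion of the sets $W$, this net tends to $0$ uniformly on every weakly compact set. Hence $g_{k,v_W^*}$ Mosco converges to $\max(u^*/k,0)$. By (ii), $\lambda_k(v_W^*)\to0$, a contradiction.

If a unit vector $v^*$ vanished on all the sets $W_k$, then $\lambda_k(v^*)<1/2$ for every $k$, contrary to (8). So $\bigcup_kW_k$ is linearly dense, and $E$ is WCG. ∎

Step 3 uses nets. We do not claim that (ii), restricted to sequences, implies (i).

We end with three examples for Theorem 3.1.

**Example 3.3.** Let $JT$ be the James tree space and $E=JT^*$. The space $JT$ is separable and does not contain $\ell_1$, while $E$ is nonseparable and $E^*$ is WCG [14]. Hence $E$ does not contain $\ell_1$, and its dual ball is weak\* angelic by [6, 17]. So Zagrodny's theorem holds in $E$.

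The dual ball of $E$ is weak\* separable and nonmetrizable. Thus $E$ is not WLD, let alone WCG, and it admits no rule as in Theorem 3.2(ii).

**Example 3.4.** Suppose that $E$ has Corson's property (C): each point in the weak\* closure of a bounded convex subset of $E^*$ lies in the closure of a countable part of that subset. The convex hull of a countable set is $K_\sigma$-convex, so $(\mathcal E_\sigma)$ and $(\mathcal E)$ are then equivalent. Hence, for a space with property (C) that does not contain $\ell_1$, Zagrodny's theorem is equivalent to Efremov's property.

This applies to the Johnson–Lindenstrauss spaces $JL_2(\mathcal F)$. Under the Continuum Hypothesis, [3] provides maximal almost disjoint families $\mathcal F_+$ and $\mathcal F_-$ such that $JL_2(\mathcal F_+)$ has $(\mathcal E)$ and $JL_2(\mathcal F_-)$ does not. Zagrodny's theorem therefore holds in the first space, although its dual ball is not angelic, and fails in the second.

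**Example 3.5.** No additional axiom is needed to find a space that satisfies the hypothesis of Theorem 3.1 and fails $(\mathcal E_\sigma)$. We use a cofinal family of finite subsets of $\omega_1$ that shatters no triple; for such families see also [4].

Let $\rho$ be Todorcevic's subadditive function on pairs of countable ordinals [21, Chapter 3], and put
$$F_n(\alpha)=\{\alpha\}\cup\{\xi<\alpha:\rho(\xi,\alpha)\le n\}.$$
These sets are finite and increase with $n$ to $[0,\alpha]$. By subadditivity, $F_n(\alpha)\cap[0,\beta]=F_n(\beta)$ whenever $\beta\in F_n(\alpha)$. Let $L$ be the closure of this family in $\{0,1\}^{\omega_1}$, and let $E\subset C(L)$ be the closed span of the coordinate functions $e_\xi$.

For $\xi<\eta<\beta$, the sets $\{\xi,\beta\}$ and $\{\eta,\beta\}$ cannot both be traces of members of $L$ on $\{\xi,\eta,\beta\}$. So no sequence of coordinate functions is independent. By [19], every such sequence has a pointwise convergent subsequence, which is weakly Cauchy. Thus $E$ is generated by a weakly precompact set.

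Let $L_n\subset E^*$ be the weak\* closed convex hull of the evaluations at members of $L$ with at most $n$ elements. Every $v^*\in L_n$ satisfies $\sum_\xi|\langle v^*,e_\xi\rangle|\le n$. Hence any weak\* limit of a sequence in $\bigcup L_n$ vanishes at all but countably many $e_\xi$. However, the weak\* closure of $\bigcup L_n$ contains the evaluation at the set $\omega_1\in L$, which equals $1$ at every $e_\xi$. So $(\mathcal E_\sigma)$ fails in $E$, and with it Zagrodny's theorem.
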